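\documentclass[aps,prd,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\E}{\text{E}}
\newcommand{\Var}{\text{Var}}
\newcommand{\Cov}{\text{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aFC}{a_{\rm FC}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{A Look-Elsewhere Effect in Feldman--Cousins Exclusion Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exclusion sensitivity of the Feldman--Cousins (FC) confidence interval in searches that scan a continuous parameter, in the Gaussian large data limit. Suppose the scanned signals share a common component, as oscillation signals do through the total event rate. We prove that, as the scan widens, the FC test of any fixed parameter point degenerates into a one-sided rate test, which rejects a signal only for being too small. The expected upper limit then diverges, and we find it up to a vanishing error. The Gaussian CL$_s$ limit is unaffected, and the FC limit remains bounded if the rate information is discarded. Among all searches with $K$ signal templates, the largest Asimov $\Delta\chi^2$ that FC needs for exclusion is $(1+o(1))\log K$. For oscillation searches the loss is avoidable. We construct a confidence interval that needs no Monte Carlo, keeps the CL$_s$ sensitivity, and separates every pair of parameter points within a constant factor of the optimal exposure, over an unbounded range of $\Delta m^2$.
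\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many searches for physics beyond the Standard Model look for a signal whose strength and shape are both unknown. In a sterile neutrino search, the strength is $\sin^22\theta$ and the shape is set by $\Delta m^2$. Most such searches find no signal, and their main product is an exclusion limit.

Two methods are commonly used to set the limit. The unified approach of Feldman and Cousins (FC)~\cite{FC} forms a confidence interval (CI) by comparing each parameter point with the global best fit, with thresholds obtained by Monte Carlo (MC). The CL$_s$ approach~\cite{CLs} compares each point with the Standard Model alone. Qian, Tan, Ling, Nakajima and Zhang~\cite{Qian} developed a Gaussian form of the latter that needs no MC. In their sterile neutrino example it was slightly more sensitive than FC. They nevertheless recommended the FC interval whenever it is affordable, since it also provides discovery and parameter estimation. This raises two questions. How much exclusion power can FC lose? And must every unified method lose it?

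The main contribution of this paper is a sharp answer to the first question. We measure a signal by $a$, the square root of its Asimov value $\overline{\Delta T}$. At 95\% confidence, the Gaussian CL$_s$ method has median sensitivity $a=1.96$. Let $w$ be the mean, under the Standard Model, of the largest local significance in the scan. For an oscillation search with known normalization, we prove that the median FC sensitivity is
\begin{equation}\label{eq:intro}
\aFC=\kappa w+\kappa'+o(1)
\end{equation}
as the scan widens. The constants are explicit, and they tend to $\kappa=6/7$ and $\kappa'\approx1.89$ when the tested $\Delta m^2$ is large. Since $w$ diverges, FC needs an unboundedly larger exposure than CL$_s$. Any fixed false signal, however strong, is eventually excluded less often than the true model. The FC discovery test, in contrast, keeps its power. Thus the look-elsewhere effect, which is usually discussed for discovery~\cite{LEE}, appears here in exclusion. Our second contribution is to show that a different unified CI has no such effect.

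Several earlier works are related. Agostini and Neumair~\cite{AN} compared sterile neutrino test statistics by simulation. Coloma, Huber and Schwetz~\cite{CHS} described the no-oscillation statistic as a maximum of Gaussian variables, which is also our starting point. Knowles, Siegmund and Zhang~\cite{KSZ} studied the coverage of likelihood ratio regions in models of this form. It is known that other orderings can improve on the likelihood ratio at chosen parameter values~\cite{Pratt,Focus}, and that an unbounded scan can destroy the local power of a discovery test~\cite{AGM}. The closest mathematical precedent is the work of Wei, Wainwright and Guntuboyina~\cite{WWG} on testing the vertex of a convex cone, where the mean of the best fit plays a role similar to that of our common component. We are not aware of an earlier result on the divergence of FC exclusion limits.

The rest of the paper proceeds as follows. Section~\ref{sec:review} reviews the two methods. Section~\ref{sec:main} contains the general results on the FC sensitivity. Section~\ref{sec:osc} applies them to oscillation searches and constructs the new CI. Sections~\ref{sec:disc} and~\ref{sec:sum} give a discussion and a summary. Two lemmas are proved in the appendices.

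\section{The CI Approach and the CL$_s$ Approach at Large Data Size}\label{sec:review}

We work throughout in the Gaussian large data limit. After the Standard Model prediction is subtracted and the errors are standardized, the data are
\begin{equation}
Y=\mu+Z,\qquad \mu=a\,s,\quad a\ge0,\quad s\in S .
\end{equation}
Here $S$ is a set of unit vectors, called templates, and $\mu=0$ is the Standard Model. For binned data, $Z$ is a standard Gaussian vector. For unbinned data, it is white noise on a Hilbert space, so that the variables $\ip{Z}{f}$ are centered and jointly Gaussian with covariances $\ip{f}{g}$. Linear nuisance parameters fit into this form, as shown in Sec.~\ref{sec:model}.

Up to a term free of $\mu$, we have $\chi^2(\mu)=\|\mu\|^2-2\ip{Y}{\mu}$. The largest local significance in the scan and its mean are
\begin{equation}
R(Y)=\sup_{s\in S}\ip{Y}{s},\qquad w=\E R(Z),
\end{equation}
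and we assume $w<\infty$. Writing $x_+=\max(x,0)$, the best fit has $\chi^2_{\min}=-R(Y)_+^2$. The FC statistic for a point $\mu_1$ is therefore
\begin{equation}\label{eq:dchi}
\Delta\chi^2(\mu_1;Y)=\Delta T(\mu_1;Y)+R(Y)_+^2,\qquad
\Delta T(\mu_1;Y)=\|\mu_1\|^2-2\ip{Y}{\mu_1},
\end{equation}
where $\Delta T$ is the statistic of Ref.~\cite{Qian}.

Fix $0<\alpha<1/2$. Let $\Phi$ be the standard Gaussian distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The FC threshold $t_\alpha(\mu_1)$ is the smallest $t$ with $\Prob_{\mu_1}(\Delta\chi^2(\mu_1;Y)\le t)\ge1-\alpha$. The point $\mu_1$ is excluded if $\Delta\chi^2>t_\alpha(\mu_1)$. This is the MC CI method with infinitely many MC samples, so it never undercovers.

Fix a template $e\in S$. Let $P(a)$ be the probability that FC excludes $\mu_1=ae$ when the Standard Model is true, and define the median sensitivity by
\begin{equation}
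\aFC=\sup\{a\ge0:\ P(a)<1/2\}.
\end{equation}
For a given physical signal, $a^2$ is proportional to the exposure, so $\aFC^2$ measures the exposure needed for exclusion.

For comparison, $\Delta T(ae;Y)$ is distributed as $\text{N}(a^2,4a^2)$ under the Standard Model and as $\text{N}(-a^2,4a^2)$ under $ae$. The Gaussian CL$_s$ value decreases with $\Delta T$ and equals $2\Phi(-a)$ at the median $\Delta T=a^2$. Its median sensitivity is thus $z_{\alpha/2}$ for every $S$.

\section{The Exclusion Sensitivity of the $\Delta\chi^2$ Statistic}\label{sec:main}

We realize $\Delta\chi^2(ae;Y)$ under the Standard Model and under $ae$ with the same noise:
\begin{equation}\label{eq:D}
D_0=R(Z)_+^2-2a\ip{Z}{e}+a^2,\qquad
D_1=R(ae+Z)_+^2-2a\ip{Z}{e}-a^2 .
\end{equation}
Then $t_\alpha$ is the $(1-\alpha)$ quantile of $D_1$, and $P(a)=\Prob(D_0>t_\alpha)$. The term $\Delta T$ separates $D_0$ from $D_1$ by $2a^2$. However, an injected signal also raises the best noise peak elsewhere in the scan, which raises the threshold. The balance between these effects is governed by
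\begin{equation}
\kappa(r)=\frac{2r}{2-r^2}.
\end{equation}

\subsection{Bounds for an arbitrary set of templates}

\begin{theorem}\label{thm:general}
Let $w_+=\E R(Z)_+$. For $0<\gamma\le\alpha$, let $u=\sqrt{2\log(4/\gamma)}$.
\begin{enumerate}
\item[(i)] If $\ip{e}{s}\ge r>0$ for all $s\in S$, then $P(a)\le\alpha+\Prob\big(R(Z)<a/\kappa(r)\big)$.
\item[(ii)] If $a\ge2w_++9u$, or if $S$ has $K$ elements and $a\ge\sqrt{\log K}+19u$, then $P(a)\ge1-\gamma$.
\item[(iii)] The supremum of $\aFC^2$ over all searches with $K$ templates is $(1+o(1))\log K$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:D},
\begin{equation}\label{eq:gap}
D_0-D_1=2a^2-\big[R(ae+Z)_+^2-R(Z)_+^2\big].
\end{equation}

(i) We have $R(ae+Z)\ge R(Z)+ra$. If $R(Z)\ge a/\kappa(r)$, then $D_0-D_1\le(2-r^2)a^2-2raR(Z)\le0$. On this event $D_0>t_\alpha$ implies $D_1>t_\alpha$, which has probability at most $\alpha$.

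(ii) Write each template as $s=r_se+\sqrt{1-r_s^2}\,g_s$, where $g_s\perp e$ and $\|g_s\|\le1$. If $S$ has $K$ elements, let $M=\max_s|\ip{Z}{g_s}|$. Let $\cal E$ be the event that
\[
|R(Z)_+-w_+|\le u,\qquad |\ip{Z}{e}|\le u,\qquad M\le\sqrt{2\log K}+u,
\]
the last condition being omitted for infinite $S$. By Gaussian concentration (F1 in Appendix~\ref{app:max}) and a union bound, $\Prob({\cal E})\ge1-4e^{-u^2/2}=1-\gamma$.

On $\cal E$, the variable $D_0$ lies in a fixed interval of length $\ell=4u\max(w_+,u)+4au$. It suffices to show that $\inf_{\cal E}(D_0-D_1)>\ell$, because then $t_\alpha\le\sup_{\cal E}D_1<\inf_{\cal E}D_0$.

If $a\ge2w_++9u$, then $\ell\le6au$. Since $R(ae+Z)_+\le R(Z)_++a$, Eq.~\eqref{eq:gap} gives $D_0-D_1\ge a^2-2a(w_++u)\ge7au$ on $\cal E$.

If $a\ge\sqrt{\log K}+19u$, then $w_+\le\sqrt{2\log(K+1)}\le\sqrt2\,a$, so $\ell<10au$. For each $s$,
\[
\ip{ae+Z}{s}_+^2\le R(Z)_+^2+2a|\ip{Z}{e}|+\Big[r_s^2a^2+2|r_s|\sqrt{1-r_s^2}\,aM\Big].
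\]
The bracket is a quadratic form in the unit vector $(|r_s|,\sqrt{1-r_s^2})$. Its largest eigenvalue is $a^2/2+a\sqrt{a^2/4+M^2}$, which is at most $2a^2-(2a^2-M^2)/3$ when $M^2\le2a^2$. On $\cal E$ we have
\[
2a^2-M^2\ge\sqrt2\,a(19\sqrt2-1)u\ge36au .
\]
Hence $D_0-D_1\ge12au-2au=10au$.

(iii) The upper bound follows from (ii). For the lower bound, take $e$ and the $K-1$ templates $re+\sqrt{1-r^2}\,g_k$, where $e,g_1,\ldots,g_{K-1}$ are orthonormal and $r^2=2/3$. Then $\kappa(r)^2=3/2$ and $R(Z)=(1+o_p(1))\sqrt{(2/3)\log K}$. By (i), $P(c\sqrt{\log K})\le\alpha+o(1)$ for every $0<c<1$.
\end{proof}

\subsection{A Gaussian approximation to the distribution of $\Delta\chi^2$ for a wide scan}

\subsubsection{Conditions and notation}

Now let $S=\{s_\omega:\ \omega_0\le\omega\le\Omega\}$, where $\omega_0>0$ is fixed and $\Omega\to\infty$. Put $\epsilon(t)=1/\log(2+t)$. We assume that there are a constant $C$ and a vector $b$ with $\|b\|<1$ such that the vectors $v_\omega=s_\omega-b$ satisfy, for all $\omega\ge\omega'\ge\omega_0$:
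\begin{enumerate}
\item[W1.] $\|v_\omega-v_{\omega'}\|\le C(\omega-\omega')$;
\item[W2.] $|\ip{v_\omega}{s_{\omega'}}|\le C\epsilon(\omega-\omega')$ and $|\ip{v_\omega}{b}|\le C\epsilon(\omega)$.
\end{enumerate}
In words, the templates vary smoothly, and distant templates are correlated only through the common component $b$. A bump hunt has $b=0$. In an oscillation search, $b$ is the signal averaged over fast oscillations.

Let $\tau^2=1-\|b\|^2$, so that $\|v_\omega\|\to\tau$. For a set $I$ of scan points, let $G(I)=\sup_{\omega\in I}\ip{Z}{v_\omega}$. Then $R(Z)=\ip{Z}{b}+G([\omega_0,\Omega])$. Lemma~\ref{lem:max} in Appendix~\ref{app:max} shows that
\begin{equation}\label{eq:super}
w=(\tau+o(1))\sqrt{2\log\Omega},\qquad G([\omega_0,\Omega])=w+O_p(1/w).
\end{equation}
The highest noise peak thus has an almost deterministic height, and the fluctuation of $R(Z)$ comes from the common component.

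We fix the tested template $e=s_{\omega_1}$, and write $r=\ip{e}{b}$ and $\kappa=\kappa(r)$.

\subsubsection{The limiting behavior of the FC interval}

\begin{theorem}\label{thm:main}
Assume W1, W2 and $b\ne0$, and let $\Omega\to\infty$.
\begin{enumerate}
\item[(i)] For any fixed tested point $\mu_1$ and any fixed true point, with probability tending to one, FC excludes $\mu_1$ if and only if
\begin{equation}\label{eq:rate}
\ip{Y-\mu_1}{b}>z_\alpha\|b\| .
\end{equation}
\item[(ii)] If $e$ is not parallel to $b$, then $\sup_{a\ge0}|P(a)-\Phi(\zeta(a))|\to0$, where
\begin{equation}\label{eq:zeta}
\zeta(a)=\frac{(1-r^2/2)\,a\,(a-\kappa w)-z_\alpha\|(w+ra)b-ae\|}{\|wb-ae\|}.
\end{equation}
\item[(iii)] If in addition $r>0$, then $\sup_{a\le c\kappa w}P(a)\le\alpha+o(1)$ for every $0<c<1$, and
\begin{equation}\label{eq:aFC}
\aFC=\kappa w+\frac{z_\alpha}{r}\,\|(1+r\kappa)b-\kappa e\|+o(1).
\end{equation}
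\end{enumerate}
\end{theorem}

\begin{proof}
We let $a$ depend arbitrarily on $\Omega$. Uniform statements then follow by passing to subsequences. Since $\kappa(1-r)<1$, we can choose $\lambda>\max(\kappa,0)$ and $0<\eta\le1/3$ such that $\sqrt\eta+\lambda(1-r)<1$.

\emph{The best fit.} Split the scan at $\Omega^\eta$. Equation~\eqref{eq:super}, applied to $\Omega^\eta$, gives $G([\omega_0,\Omega^\eta])=(\sqrt\eta+o_p(1))w$. Therefore
\begin{equation}\label{eq:low}
\sup_{\omega\le\Omega^\eta}\ip{ae+Z}{s_\omega}\le a+(\sqrt\eta+o_p(1))w .
\end{equation}
It also follows that $G([\Omega^\eta,\Omega])=G([\omega_0,\Omega])$ with probability tending to one. For $\omega\ge\Omega^\eta$, W2 gives $\ip{e}{s_\omega}=r+O(w^{-2})$ uniformly. Hence
\begin{equation}\label{eq:high}
\sup_{\Omega^\eta\le\omega\le\Omega}\ip{ae+Z}{s_\omega}=w+ra+\ip{Z}{b}+O_p(w^{-1}+aw^{-2}).
\end{equation}
If $a\le\lambda w$, then $w+ra$ exceeds $a+\sqrt\eta\,w$ by at least a fixed fraction of $w$. In that case
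\begin{equation}\label{eq:R}
R(ae+Z)=w+\ip{ae+Z}{b}+O_p(1/w).
\end{equation}

\emph{Part (i).} Equation~\eqref{eq:R} applies to any fixed true point. With Eq.~\eqref{eq:dchi}, it gives
\[
\frac{\Delta\chi^2(\mu_1;Y)-w^2}{2w}=\ip{Y}{b}+o_p(1).
\]
Taking $\mu_1$ itself as the true point shows that $(t_\alpha-w^2)/(2w)\to\ip{\mu_1}{b}+z_\alpha\|b\|$. Since $\ip{Y}{b}$ has a continuous distribution, (i) follows.

\emph{Part (ii) for $a\le\lambda w$.} Substituting Eq.~\eqref{eq:R} into Eq.~\eqref{eq:D} gives
\begin{equation}\label{eq:expand}
\begin{split}
D_0&=w^2+a^2+2\ip{Z}{wb-ae}+O_p(1),\\
D_1&=(w+ra)^2-a^2+2\ip{Z}{(w+ra)b-ae}+O_p(1).
\end{split}
\end{equation}
Because $b$ is not parallel to $e$, both Gaussian terms have standard deviation of exact order $w$. The remainders are therefore negligible, and
\[
t_\alpha=(w+ra)^2-a^2+2z_\alpha\|(w+ra)b-ae\|+o(w).
\]
Since $w^2+2a^2-(w+ra)^2=(2-r^2)a(a-\kappa w)$, we obtain $\Prob(D_0>t_\alpha)=\Phi(\zeta(a))+o(1)$.

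\emph{Part (ii) for $a\ge\lambda w$.} Here $\zeta(a)\to\infty$, so we must show that $P(a)\to1$. We have $D_0=w^2+a^2+o_p(a^2)$. By Eqs.~\eqref{eq:low} and~\eqref{eq:high},
\[
D_1-(w^2+a^2)\le\max\{(a+\sqrt\eta\,w)^2,\ (w+ra)^2\}-w^2-2a^2+o_p(a^2).
\]
With the first entry of the maximum, the deterministic part is at most $-a^2/2+(3\eta-1)w^2\le-a^2/2$. With the second, it equals $-(2-r^2)a(a-\kappa w)$. Both are below $-c_0a^2$ for some fixed $c_0>0$. Hence $t_\alpha\le w^2+a^2-c_0a^2/2$ eventually, and $P(a)\to1$.

\emph{Part (iii).} Let $a\le c\kappa w$. If $a$ is bounded, then $\zeta(a)=-z_\alpha-ra/\|b\|+o(1)$. If $a\to\infty$, then $\zeta(a)\to-\infty$. This proves the first claim. Next, put $a=\kappa w+y$. Uniformly for bounded $y$,
\[
\zeta(a)\to\frac{ry-z_\alpha\|(1+r\kappa)b-\kappa e\|}{\|b-\kappa e\|},
\]
while $\zeta(a)\to\infty$ if $y\to\infty$. The limit is strictly increasing in $y$, and its zero gives Eq.~\eqref{eq:aFC}.
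\end{proof}

Without a common component, the roles of exclusion and discovery are reversed.

\begin{theorem}\label{thm:zero}
Assume W1, W2 and $b=0$. Then $\aFC$ remains bounded as $\Omega\to\infty$. On the other hand, for every $a$ and every level-$\alpha$ test of the Standard Model, the infimum over $\omega\ge\omega_0$ of the power against $as_\omega$ is at most $\alpha$.
\end{theorem}

\begin{proof}
For the first claim, it suffices to show that $P(a)\to1$ whenever $a$ and $\Omega$ both diverge. The argument above for $a\ge\lambda w$ did not use $b\ne0$. Neither did Eq.~\eqref{eq:expand}, which for $a\le\lambda w$ now reads $D_0=w^2+a^2+O_p(a)$ and $D_1=w^2-a^2+O_p(a)$. So $P(a)\to1$ in both cases.

For the second claim, take $n$ templates $s_j$ at spacing $\Delta$. Their average likelihood ratio is $L=n^{-1}\sum_j\exp(a\ip{Y}{s_j}-a^2/2)$. Under the Standard Model,
\[
\Var L=n^{-2}\sum_{j,k}e^{a^2\ip{s_j}{s_k}}-1\le e^{a^2}/n+e^{Ca^2\epsilon(\Delta)}-1 .
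\]
The average power is at most $\alpha+\sqrt{\Var L}$. Now let $n,\Delta\to\infty$.
\end{proof}

\textbf{Remarks and implications of Theorem~\ref{thm:main}}
\begin{enumerate}
\item The test in Eq.~\eqref{eq:rate} uses no spectral information. It rejects $\mu_1$ only when the data contain \emph{more} of the common component than $\mu_1$ predicts. Under the Standard Model, a fixed signal with $r>0$ is excluded with limiting probability $\Phi(-z_\alpha-ra/\|b\|)$. This is below $\alpha$, and it decreases as the signal grows.
\item Taking $\mu_1=0$ shows that FC discovers a true signal $ae$ with limiting probability $\Phi(ra/\|b\|-z_\alpha)$. For $r>0$, the exposure needed for discovery stays bounded, while that needed for exclusion grows as $2\kappa^2\tau^2\log\Omega$.
\end{enumerate}

\section{Application: Search for a Sterile Neutrino}\label{sec:osc}

\subsection{Model description}\label{sec:model}

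Let $x=1.27L/E_\nu$, $\omega=\Delta m^2$ and $f_\omega=\sin^2(\omega x)$. Events may come from several detectors. Let $\rho$ be the probability measure on events whose density is proportional to the square of the signal density at full conversion, divided by the event density of the Standard Model. For appearance, and for disappearance after a change of sign, the standardized data in $L^2(\rho)$ are
\[
Af_\omega+\sum_{j=1}^q\eta_j\psi_j+\text{white noise}.
\]
Here $A$ is $\sin^22\theta$ times a factor proportional to the square root of the exposure, so the bound $\sin^22\theta\le1$ disappears in the large data limit. The $\eta_j$ are nuisance parameters with spectral shapes $\psi_j$, and each has an independent Gaussian measurement with error $\sigma_j$.

After the measured values are subtracted, profiling the $\eta_j$ is equivalent to multiplying the data by
\[
B=\Big(I+\sum_j\sigma_j^2\,\psi_j\otimes\psi_j\Big)^{-1/2}.
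\]
This gives the model of Sec.~\ref{sec:review} with $s_\omega=Bf_\omega/\|Bf_\omega\|$ and $a=A\|Bf_\omega\|$. We call the analysis \emph{constrained} if all $\sigma_j$ are finite, so that $B$ is invertible. In the \emph{shape-only} analysis, the single nuisance parameter is a free normalization, $\psi_1=\one$, and $B$ is the projection orthogonal to the constant function $\one$.

Write $c_\omega=\cos(2\omega x)$. We assume that $x$ has a density with bounded support under $\rho$, and that
\begin{equation}\label{eq:reg}
\ip{\psi}{c_\omega}=O(\epsilon(\omega))\quad\text{for }\psi=\one,\psi_1,\ldots,\psi_q .
\end{equation}
Spectra of bounded variation satisfy this with the much faster rate $O(1/\omega)$.

\subsection{The FC method vs.\ the Gaussian CL$_s$ method}

\begin{corollary}\label{cor:osc}
Both analyses satisfy W1 and W2 with
\[
b=B\one/n,\qquad n^2=\|B\one\|^2+1/2 .
\]
Suppose the normalization is the only nuisance parameter, with error $\sigma$. At every fixed $\Delta m^2$, the median FC limit on $A$ grows in proportion to $\sqrt{\log\Omega}$ if $0\le\sigma<\infty$. It remains bounded in the shape-only analysis.
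\end{corollary}

\begin{proof}
The operator $I-B$ is symmetric, and its range lies in the span of the $\psi_j$. So Eq.~\eqref{eq:reg} gives $\|Bc_\omega-c_\omega\|=O(\epsilon(\omega))$ and $\ip{B\one}{c_\omega}=O(\epsilon(\omega))$. It also gives $\|c_\omega\|^2=1/2+O(\epsilon(\omega))$. Since $2f_\omega=\one-c_\omega$, we obtain
\[
2\|Bf_\omega\|=n+O(\epsilon(\omega)),\qquad \|v_\omega+c_\omega/n\|=O(\epsilon(\omega)).
\]
The function $\|Bf_\omega\|$ is continuous and positive, so it is bounded below on $[\omega_0,\infty)$. W1 follows because $x$ is bounded. W2 follows from the estimates above, together with $2c_\omega c_{\omega'}=c_{\omega-\omega'}+c_{\omega+\omega'}$.

For a normalization error $\sigma<\infty$, we have $B\one=\one/\sqrt{1+\sigma^2}$. Thus $r$ is a positive multiple of $\ip{f_{\omega_1}}{\one}>0$. Also, $e$ is not parallel to $b$, because $f_{\omega_1}$ is not constant. Theorem~\ref{thm:main}(iii) therefore applies. In the shape-only analysis $b=0$, and Theorem~\ref{thm:zero} applies.
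\end{proof}

For a known normalization, $\|b\|^2=2/3$ and $\tau^2=1/3$. As the tested $\Delta m^2$ grows, $r\to2/3$ and $\kappa\to6/7$, and the norm in Eq.~\eqref{eq:aFC} tends to $\sqrt{86/147}$. These values give the constants quoted after Eq.~\eqref{eq:intro}. The coefficient of $\log\Omega$ in $\aFC^2$ tends to $24/49$.

Corollary~\ref{cor:osc} also bears on the combination of experiments. Adding a correct, independent measurement of the normalization to a shape-only search can weaken the FC limit by an arbitrarily large factor. The same measurement always improves the CL$_s$ sensitivity $z_{\alpha/2}/\|Bf_{\omega_1}\|$.

\subsection{A unified CI without a look-elsewhere effect}

Consider a constrained analysis over the whole range $\omega\ge\omega_0$. For an integer $J$, define
\begin{equation}
V_\omega=\text{span}\{\one,\ x^j\cos(2\omega x),\ x^j\sin(2\omega x):\ 0\le j\le J\}.
\end{equation}
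This space contains the total rate and the slow modulations of the tested frequency. Its dimension is $d=2J+3$. Let $\Pi_\omega$ be the orthogonal projection onto $B^{-1}V_\omega$, and let $k^2$ be the $(1-\alpha/2)$ quantile of the Chi-square distribution with $d$ degrees of freedom. For each point $\mu_1=ABf_\omega$, with $\omega=\omega_0$ assigned to the Standard Model, proceed as follows:
\begin{enumerate}
\item Exclude $\mu_1$ if $\Delta T(\mu_1;Y)\ge z_{\alpha/2}^2$.
\item Exclude $\mu_1$ if $\|\Pi_\omega(Y-\mu_1)\|>k$.
\item Otherwise include $\mu_1$ in the CI.
\end{enumerate}
Exact regions built from projected residuals go back to Halperin and Hartley~\cite{HH}, and finite-dimensional projections are a known tool for distinguishing hypotheses~\cite{Ermakov}. The new point is that one fixed dimension works for all pairs of oscillation parameters.

\begin{theorem}\label{thm:new}
There are $J$ and $c>0$, depending only on $\rho$, $B$ and $\omega_0$, such that this CI has the following properties.
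\begin{enumerate}
\item[(i)] Its coverage is at least $1-\alpha$ at every parameter point.
\item[(ii)] Under the Standard Model, every $\mu_1$ with $\|\mu_1\|\ge z_{\alpha/2}$ is excluded with probability at least $1/2$.
\item[(iii)] For every true point $\mu$, every point $\mu_1$ is excluded with probability at least $\Phi(c\|\mu-\mu_1\|-k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=\|\mu_1\|$ and $z=z_{\alpha/2}$. If $\mu_1$ is true and $a>0$, step 1 excludes it with probability $\Phi(-(z^2+a^2)/(2a))\le\Phi(-z)=\alpha/2$. Step 1 never excludes $\mu_1=0$. Step 2 excludes the true point with probability $\alpha/2$. This proves (i). Under the Standard Model the median of $\Delta T$ is $a^2$, which proves (ii).

For (iii), write $\mu-\mu_1=Bh$, where $h\in\text{span}\{f_\omega,f_{\omega'}\}$ and $\omega'$ is the true frequency. By Lemma~\ref{lem:proj} in Appendix~\ref{app:proj}, there is a unit vector $g\in V_\omega$ with $\ip{h}{g}\ge c'\|h\|$. Since $B$ is symmetric and $\|B\|\le1$,
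\[
\|\Pi_\omega Bh\|\ge\frac{\ip{Bh}{B^{-1}g}}{\|B^{-1}g\|}\ge\frac{c'}{\|B^{-1}\|}\,\|Bh\| .
\]
Set $c=c'/\|B^{-1}\|$. The component of $\Pi_\omega(Y-\mu_1)$ along its mean is Gaussian, with unit variance and mean at least $c\|\mu-\mu_1\|$. Step 2 excludes $\mu_1$ whenever this component exceeds $k$.
\end{proof}

By the Neyman--Pearson lemma, no CI excludes $\mu_1$ with probability above $\Phi(\|\mu-\mu_1\|-z_\alpha)$, even if it is designed for that one pair. So for any target power of at least $1/2$, the new CI needs at most a constant multiple of the optimal $\|\mu-\mu_1\|^2$, for all pairs. This covers exclusion, discovery and the separation of two signals. By Theorem~\ref{thm:main}, no such constant exists for FC when $r>0$. By Theorem~\ref{thm:zero}, none exists for any method in the shape-only analysis.

\section{Discussion}\label{sec:disc}

The rate information that allows a CI to escape the look-elsewhere effect is also what causes FC to suffer from it. In Eq.~\eqref{eq:expand}, the fluctuation of the total rate enters $\Delta\chi^2$ multiplied by the height $w$ of an unrelated noise peak. More MC samples cannot repair this, since our thresholds are already exact. An FC limit should therefore be reported together with the scanned range and the treatment of the normalization. A simple safeguard is to combine step 1 of our procedure with an FC interval of level $1-\alpha/2$. By the proof of Theorem~\ref{thm:new}, the result has coverage at least $1-\alpha$ and keeps the CL$_s$ median sensitivity.

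Our results have limitations. They concern the Gaussian limit with linear nuisance parameters, and we make no claim for small Poisson counts. Parts (i) and (ii) of Theorem~\ref{thm:general} hold for any scan and detector response, but Theorems~\ref{thm:main} and~\ref{thm:zero} are asymptotic. In a real detector, the resolution in $L/E_\nu$ limits the useful $\Omega$, and $w$ grows slowly. The size of the loss in a given experiment must thus be found by simulation. Since $\|b\|^2=2/(3+\sigma^2)$ for a normalization error of $\sigma$ times the statistical error on the rate, we expect the loss to matter most when the averaged signal is well measured. Finally, the constants in Theorem~\ref{thm:new} are not optimized, and its power guarantee applies to each false point separately.

\section{Summary}\label{sec:sum}

We have shown that FC exclusion limits carry a look-elsewhere penalty when the scanned signals share a common component. The penalty in exposure is logarithmic in the size of the scan. We found its exact constant for oscillation searches and its exact worst case over all searches with $K$ templates. The advantage of the Gaussian CL$_s$ method observed in Ref.~\cite{Qian} can therefore be arbitrarily large. A unified analysis need not give up this advantage: in constrained oscillation searches, one CI with no MC keeps the CL$_s$ sensitivity and is within a constant factor of optimal for every pair of parameter points.

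\appendix

\section{The highest noise peak}\label{app:max}

We use four standard facts~\cite{AT,Chatterjee}. In F3 and F4, $Z'$ is an independent copy of $Z$, and $Z_t=tZ+\sqrt{1-t^2}\,Z'$ for $0\le t\le1$.
\begin{enumerate}
\item[F1.] (Concentration.) If $G$ is an almost surely finite supremum of $\ip{Z}{v}$ over vectors with $\|v\|\le\sigma$, then $\E e^{t(G-\E G)}\le e^{\sigma^2t^2/2}$ for all real $t$. Hence each tail beyond distance $u$ has probability at most $e^{-u^2/(2\sigma^2)}$. Also, the mean of the maximum of $n$ such variables exceeds their largest mean by at most $\sigma\sqrt{2\log n}$.
\item[F2.] (Sudakov--Fernique.) If all increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.
\item[F3.] For a Lipschitz function $F$ of finitely many coordinates, $\Var F(Z)=\int_0^1\E\ip{\nabla F(Z)}{\nabla F(Z_t)}\,dt$.
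\item[F4.] (Hypercontractivity.) For a measurable set $E$, $\Prob(Z\in E,\ Z_t\in E)\le\Prob(Z\in E)^{2/(1+t)}$.
\end{enumerate}
The variance bound below follows Chatterjee's superconcentration argument~\cite{Chatterjee}. See Ref.~\cite{Tanguy} for stationary processes.

\begin{lemma}\label{lem:max}
Under W1 and W2, $w=(\tau+o(1))\sqrt{2\log\Omega}$ and $\Var\,G([\omega_0,\Omega])=O(1/\log\Omega)$.
\end{lemma}

\begin{proof}
Note that $w=\E G([\omega_0,\Omega])$, $\|v_\omega\|\le2$, and $|\ip{v_\omega}{v_{\omega'}}|\le2C\epsilon(|\omega-\omega'|)$.

\emph{The mean.} Compare $\ip{Z}{v_\omega}$ with the process $C\omega\xi$, where $\xi$ is standard Gaussian. By W1 and F2, $\E G(I)\le C$ for every interval of length at most one. Fix a small $\delta>0$. Outside a bounded set of $\omega$, we have $|\,\|v_\omega\|^2-\tau^2|\le\delta$. Cutting an arbitrary interval $I$ into unit pieces and applying F1 gives
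\begin{equation}\label{eq:upper}
\E G(I)\le C_\delta+\sqrt{2(\tau^2+\delta)\log(|I|+1)} .
\end{equation}
For the lower bound, take points outside the bounded set, at a fixed spacing so large that $\|v_\omega-v_{\omega'}\|^2\ge2(\tau^2-2\delta)$ for all distinct pairs. Their number is of order $\Omega$. Comparison with independent Gaussian variables through F2 gives $w\ge(1-o(1))\sqrt{2(\tau^2-2\delta)\log\Omega}$. Letting $\delta\to0$ proves the first claim.

\emph{The variance.} Let $H\subset[\omega_0,\Omega]$ be finite with $\E G(H)\ge w-1$, and discard repeated vectors. The maximizer $\hat\omega(Z)$ of $\ip{Z}{v_\omega}$ over $H$ is almost surely unique, and the gradient of $G(H)$ is $v_{\hat\omega}$. With $\ell=\sqrt\Omega$, F3 gives
\begin{equation}\label{eq:var}
\Var\,G(H)\le2C\epsilon(\ell)+4\int_0^1\Prob\big(|\hat\omega(Z)-\hat\omega(Z_t)|\le\ell\big)\,dt .
\end{equation}
Let $I_j=[j\ell,(j+2)\ell)\cap[\omega_0,\Omega]$ for $j\ge0$, and let $p_j=\Prob(\hat\omega\in I_j)$. Any two points within distance $\ell$ lie in a common $I_j$, and $\sum_jp_j\le2$. By Eq.~\eqref{eq:upper}, $\E G(I_j)\le0.8w$ for all nonempty $I_j$ once $\Omega$ is large. So F1 gives
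\[
p_j\le\Prob(G(I_j)\ge0.9w)+\Prob(G(H)\le0.9w)\le\Omega^{-c_1},
\]
where $c_1>0$ does not depend on $j$ or $H$. By F4, the integrand in Eq.~\eqref{eq:var} is at most
\[
\sum_jp_j^{2/(1+t)}\le2\,\Omega^{-c_1(1-t)/2}.
\]
Both terms of Eq.~\eqref{eq:var} are therefore $O(1/\log\Omega)$, uniformly in $H$. As $H$ increases to a dense set, $G(H)$ converges to $G([\omega_0,\Omega])$ in mean square.
\end{proof}

\section{Projections of oscillation signals}\label{app:proj}

\begin{lemma}\label{lem:proj}
There are $J$ and $c'>0$ with the following property. For all $\omega,\omega'\ge\omega_0$ and all $h\in\text{\rm span}\{f_\omega,f_{\omega'}\}$, the orthogonal projection of $h$ onto $V_\omega$ has norm at least $c'\|h\|$.
\end{lemma}

\begin{proof}
Means, variances and covariances in this proof are taken under $\rho$.

\emph{Distant frequencies.} The mean and variance of $f_\omega$ are continuous and positive on $[\omega_0,\infty)$, with limits $1/2$ and $1/8$. Both are therefore at least some $\delta>0$. With $m(\omega)=\ip{\one}{c_\omega}$,
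\[
\Cov(f_\omega,f_{\omega'})=\tfrac18\big[m(\omega-\omega')+m(\omega+\omega')\big]-\tfrac14m(\omega)m(\omega').
\]
Choose $\Delta$ so that this is at most $\delta^2/2$ in absolute value whenever $|\omega-\omega'|\ge\Delta$.

For such a pair, write $h=pf_\omega+p'f_{\omega'}$, and let $g=f_\omega-\ip{f_\omega}{\one}\one$. Both $g$ and $\one$ lie in $V_\omega$ and have norm at most one. Moreover,
\[
\begin{pmatrix}\ip{h}{g}\\ \ip{h}{\one}\end{pmatrix}
=\begin{pmatrix}\Var f_\omega&\Cov(f_\omega,f_{\omega'})\\ \ip{f_\omega}{\one}&\ip{f_{\omega'}}{\one}\end{pmatrix}
\begin{pmatrix}p\\ p'\end{pmatrix}.
\]
The entries of the matrix are bounded by one, and its determinant is at least $\delta^2/2$. Hence
\[
\|h\|\le|p|+|p'|\le4\delta^{-2}\big(|\ip{h}{g}|+|\ip{h}{\one}|\big).
\]
The projection thus has norm at least $\delta^2\|h\|/8$, for every $J$.

\emph{Nearby frequencies.} Let $u=\omega'-\omega$ satisfy $|u|\le\Delta$. Put $g_u(x)=(1-e^{2iux})/(2u)$, with $g_0(x)=-ix$. Then $\text{Re}[g_ue^{2i\omega x}]$ equals $(f_{\omega'}-f_\omega)/u$ for $u\ne0$, and it equals $x\sin(2\omega x)$ for $u=0$. So we can write
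\[
h=pf_\omega+p'\,\text{Re}\big[g_ue^{2i\omega x}\big]=\frac p2+\text{Re}\Big[\Big(p'g_u-\frac p2\Big)e^{2i\omega x}\Big].
\]
By scaling, assume $p^2+p'^2=1$. This $h$ is a nonzero analytic function of $x$, and $x$ has a density, so $\|h\|>0$. The Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$. As $\omega\to\infty$, it gives
\[
\|h\|^2\to\frac{p^2}4+\frac12\int\Big|p'g_u-\frac p2\Big|^2d\rho ,
\]
uniformly in $(u,p,p')$. The limit is continuous and positive on the compact set of these parameters. Together with compactness for bounded $\omega$, this shows that $\|h\|\ge c_2>0$ for all admissible $(\omega,u,p,p')$.

Choose $J$ so that every $g_u$ with $|u|\le\Delta$ is within $c_2/2$ of its Taylor polynomial of degree $J$, uniformly on the range of $x$. Replacing $g_u$ by this polynomial produces an element of $V_\omega$ within $c_2/2\le\|h\|/2$ of $h$. The projection therefore has norm at least $\|h\|/2$. Taking $c'=\min(\delta^2/8,1/2)$ completes the proof.
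\end{proof}

\end{document}
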